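\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}
\newcommand{\sU}{\mathsf U}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{From Memory Kernels to Cycles:\\ The Exact Convergence Region of the Adam Flow on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when continuous-time Adam, with a general causal momentum kernel, converges on every strongly convex quadratic. For a class of kernels that includes all mixtures of moving averages, this happens if and only if an explicit memory-friction kernel is positive definite. Otherwise there is a quadratic on which the flow, started with zero moments, approaches a periodic orbit. For mixtures, the criterion says that the \emph{mean} memory of the momentum is at most four times the memory of the second moment. Convergence on all coercive objectives is equivalent to the same bound on the \emph{longest} memory. For standard Adam both conditions reduce to $\beta_1^4\le\beta_2$, so quadratics are already the worst case. The cycles persist in the discrete algorithm, at stepsizes far below its linear stability limit.
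\end{abstract}

\section{Introduction}

Adam \cite{kingma} keeps two memories of the gradient: one sets the direction of the step and the other sets its scale. A basic question is which pairs of memories are compatible with convergence.

For the problem $\min_{\theta\in\R^n}f(\theta)$, the question is naturally posed in continuous time. Leaving bias correction aside for the moment, Adam becomes the integro-differential equation
\[
\dot\theta_i=-\frac{K*g_i}{\sqrt{(be^{-b\,\cdot})*g_i^2}+\epsilon},\qquad g=\nabla f(\theta).
\]
Standard Adam with stepsize $\alpha$ corresponds to $K(t)=ae^{-at}$, $\beta_1=e^{-a\alpha}$ and $\beta_2=e^{-b\alpha}$. Other kernels describe methods with several momentum buffers, such as AdEMAMix \cite{ademamix}.

Heredia \cite{heredia1,heredia2} developed this nonlocal viewpoint. The second of these papers derives an inertial model and obtains finite-horizon estimates when $\beta_1\le\sqrt{\beta_2}$, that is, $b\le2a$. It reports oscillations in simulations where this condition fails, and proposes time-symmetric Lagrangians as a guide for designing new methods with memory. This raises two questions. Which kernels give a convergent flow? Does a time-symmetric object decide the behavior of the causal dynamics?

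We answer both. The difficult case is that of quadratic objectives. For a general objective, one can choose a harmful gradient signal and then build $f$ around the resulting trajectory. For a quadratic, the gradient must be the image of the position under one fixed symmetric matrix. Linearization gives no information either: if the preconditioner of the standard Adam flow is frozen at any value, the resulting system is stable for every positive definite Hessian.

\paragraph{Main contributions.}
\begin{itemize}
\item We rewrite the flow exactly as a second-order equation with memory friction
$\Gamma(t)=K(t)-\frac b4\int_t^\infty K$. For lagging kernels (Definition~\ref{def:kernel}), the flow converges on all strongly convex quadratics if and only if $\Gamma(|t|)$ is positive definite. If it is not, some quadratic carries a cycle that is reached from zero initial moments (Theorem~\ref{thm:quad}). This is the main result.
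\item The flow converges on all smooth coercive objectives if and only if $e^{b|t|/4}K(|t|)$ is positive definite (Theorem~\ref{thm:general}). For mixtures of moving averages, the two criteria bound the mean and the longest memory, respectively (Corollary~\ref{cor:mix}).
\item For discrete Adam with $\beta_2=\beta_1^\gamma$ and $\beta_1\to1$, there is a transition at $\gamma=4$. Below it, convergence holds for $\alpha\|H\|/\epsilon$ up to a constant, where $H$ is the Hessian. Above it, convergence fails on a quadratic with $\alpha\|H\|/\epsilon=O(1-\beta_1)$ (Theorem~\ref{thm:discrete}).
\item The criterion for quadratics says exactly that the Lagrangian oscillator bath generating $\Gamma$ has nonnegative masses (Proposition~\ref{prop:lagr}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} defines the flow and derives its second-order form. Section~\ref{sec:stab} states the criteria and proves their sufficiency. Section~\ref{sec:cycles} and the Appendix prove their necessity. Section~\ref{sec:discrete} treats the discrete algorithm, and Section~\ref{sec:lagr} gives the Lagrangian interpretation.

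\subsection{Related work}

\paragraph{Continuous-time stability.}
For the exponential kernel, the sufficient condition $b\le4a$ is due to Belotto da Silva and Gazeau \cite{dasilva} and to Barakat and Bianchi \cite{barakat}. Its strict form, $\beta_1^2<\sqrt{\beta_2}$, already appears in \cite{kingma}. The closest work to ours is that of Huffman and Cohen \cite{huffman}. They refine the condition in terms of a gradient bound, and prove it sharp by constructing a smooth objective in dimension three around a periodic solution. They use a rapidly oscillating gradient to raise the second moment while producing little momentum, and Lemma~\ref{lem:saw} uses the same device. They also indicate how a decaying coordinate can switch on their example from zero memory. Theorem~\ref{thm:general} extends the threshold $b=4a$ to general kernels. Theorem~\ref{thm:quad} requires a different construction, and its necessity part appears to be new even for standard Adam.

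\paragraph{Non-convergence of Adam.}
The examples of Reddi, Kale and Kumar \cite{reddi} use losses that change from step to step. On a fixed quadratic, two-cycles \cite{bock,fong} and four-cycles with $\epsilon=0$ \cite{fong} are known. These are discretization effects, which occur when $\alpha\|H\|/\epsilon$ is above the linear stability limit $2(1+\beta_1)/(1-\beta_1)$. Our cycles exist in the flow itself, and in the algorithm they occur at a fraction $O((1-\beta_1)^2)$ of that limit.

\paragraph{Multipliers and duality.}
Our sufficiency proofs belong to the classical theory of multipliers for gains with a bounded logarithmic derivative \cite{freedman}. For linear systems in feedback with a slope-restricted nonlinearity, multiplier duality has been used to construct periodic orbits \cite{seiler} and to show that multiplier tests become exact in high dimension \cite{kharitenko}. Cyclic symmetry also underlies the heavy-ball cycles of \cite{goujaud}. We borrow this outline. In our problem the roles are reversed: the unknown is linear, and the given system is nonlinear with memory. The main task is therefore to exclude all multipliers for Adam's nonlinear operator, including those that grow with the frequency.

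\section{Adam as a second-order equation with memory friction}\label{sec:model}

Adam starts from $m_0=v_0=0$. With $g_k=\nabla f(\theta_{k-1})$ and coordinatewise operations, it iterates
\begin{equation}\label{eq:adam}
\begin{gathered}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
\theta_k=\theta_{k-1}-\alpha\,\frac{m_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)}+\epsilon}.
\end{gathered}
\end{equation}
In continuous time we allow any averaging kernel that can be implemented with finitely many buffers.

\begin{definition}\label{def:kernel}
A \emph{momentum kernel} is a function $K(t)=\mathbf c^\top e^{t\mathbf F}\mathbf d\ge0$ on $[0,\infty)$, where $\mathbf F$ is a Hurwitz matrix and $\int_0^\infty K=1$. We write $\cK(s)=\int_0^\infty e^{-st}K(t)\,dt$. The kernel is \emph{lagging} if $\Im\cK(\ii\omega)<0$ for all $\omega>0$.
\end{definition}

Every nonincreasing momentum kernel is lagging, since $\omega\Im\cK(\ii\omega)=\int_0^\infty K'(t)(1-\cos\omega t)\,dt$.

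Fix $b,\epsilon>0$, and put $c_1(t)=\int_0^tK$ and $c_2(t)=1-e^{-bt}$. For a continuous scalar signal $g$ on $[0,\infty)$, define the bias-corrected moments and their ratio by
\[
\sM g=\frac{K*g}{c_1},\qquad \sS g=\Big(\frac{(be^{-b\,\cdot})*g^2}{c_2}\Big)^{1/2},\qquad \sU g=\frac{\sM g}{\sS g+\epsilon}.
\]
Here $*$ is convolution over $[0,t]$, and the values at $t=0$ are defined by continuity. The \emph{Adam flow} is
\begin{equation}\label{eq:flow}
\dot\theta_i=-\sU g_i,\qquad g(t)=\nabla f(\theta(t)),\qquad i=1,\dots,n.
\end{equation}
Its only initial datum is $\theta(0)$. For $K=ae^{-at}$ it is the equation of \cite{barakat} with exact gradients. It is also the first-order model of \cite{heredia1}, with coordinatewise second moments and without the one-step time shift. The operators $\sM$ and $\sS$ are causal and $1$-Lipschitz in the uniform norm. Hence for $f\in C^2$ there is a unique solution, which continues as long as it stays bounded.

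\begin{proposition}\label{prop:second}
Let $m=K*g$ and $w_i=1/\big(c_1(\sS g_i+\epsilon)\big)$, so that $\dot\theta_i=-w_im_i$. Define
\[
\Gamma(t):=K(t)-\frac b4\int_t^\infty K(s)\,ds.
\]
Then, for $t>0$,
\begin{equation}\label{eq:second}
\frac d{dt}\Big(\frac{\dot\theta_i}{w_i}\Big)+\frac b4\,\frac{\dot\theta_i}{w_i}+\frac b4\,g_i+\frac d{dt}(\Gamma*g_i)=0.
\end{equation}
Moreover, $w_i$ is locally absolutely continuous on $(0,\infty)$, and almost everywhere
\begin{equation}\label{eq:weight}
\frac{\dot w_i}{w_i}\le\frac b{2c_2}\cdot\frac{\sS g_i}{\sS g_i+\epsilon}.
\end{equation}
\end{proposition}

\begin{proof}
Differentiation gives $\frac d{dt}(\Gamma*g)=\dot m-\frac b4(g-m)$, which is \eqref{eq:second}. The function $e^{bt}c_2(\sS g_i)^2$ is $C^1$ and nondecreasing, so its square root is locally absolutely continuous. Finally, $\frac d{dt}(\sS g_i)^2\ge-\frac b{c_2}(\sS g_i)^2$ and $\dot c_1\ge0$, which give \eqref{eq:weight}.
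\end{proof}

Half the Fourier transform of $\Gamma(|t|)$ equals
\begin{equation}\label{eq:density}
\varrho(\omega):=\Re\cK(\ii\omega)+\frac b{4\omega}\Im\cK(\ii\omega).
\end{equation}
Thus $\Gamma(|t|)$ is positive definite, in Bochner's non-strict sense, exactly when $\varrho\ge0$. For a lagging kernel this means that the phase lag of $K$ never exceeds $\arctan(4\omega/b)$, which is the lag of a moving average with rate $b/4$.

\section{Stability and convergence}\label{sec:stab}

\paragraph{Assumptions.}
From now on $K$ is a momentum kernel and $b,\epsilon>0$ are arbitrary. We assume no bound on the trajectory. The constants $C$ may change from line to line.

\begin{theorem}[Quadratic objectives]\label{thm:quad}
Let $K$ be lagging. The following are equivalent.
\begin{itemize}
\item[(a)] For every $n$ and every symmetric positive definite $H\in\R^{n\times n}$, every solution of \eqref{eq:flow} with $f(\theta)=\frac12\theta^\top H\theta$ tends to $0$.
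\item[(b)] $\Gamma(|t|)$ is positive definite.
\end{itemize}
If (b) fails, there are such a matrix $H$, a solution $\theta$ and a nonconstant periodic function $x$ with $\theta(t)-x(t)\to0$.
\end{theorem}

\begin{theorem}[General objectives]\label{thm:general}
For every momentum kernel, the following are equivalent.
\begin{itemize}
\item[(a)] For every $n$ and every coercive $f\in C^2(\R^n)$, every solution of \eqref{eq:flow} is global and satisfies $\nabla f(\theta(t))\to0$.
\item[(b)] $e^{b|t|/4}K(|t|)$ is positive definite.
\end{itemize}
If (b) fails, there are a coercive $f\in C^\infty(\R^2)$ and a solution along which $f\to+\infty$ and $\|\nabla f\|$ stays away from zero.
\end{theorem}

\begin{proof}[Proof of sufficiency]
Fix a small $t_0>0$ in the interval of existence, and set $\Delta_i=\frac b2w_i-\dot w_i$. By \eqref{eq:weight}, $\Delta_i\ge-Ce^{-bt}w_i$ for $t\ge t_0$. If $g$ is bounded, then $\Delta_i$ is also bounded below by a positive constant for large $t$.

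\textbf{Quadratic objectives.}
Let $E=\frac b4f(\theta)+\frac12\sum_iw_im_i^2$. Multiplying \eqref{eq:second} by $\dot\theta_i$ and summing gives
\[
\dot E+\frac12\sum_i\Delta_im_i^2=-\dot\theta^\top(\Gamma*H\dot\theta)-\Gamma(t)\,g(0)^\top\dot\theta.
\]
By (b),
\[
\int_0^t\dot\theta^\top(\Gamma*H\dot\theta)=\frac12\int_0^t\!\!\int_0^t\Gamma(|s-s'|)\,\dot\theta(s)^\top H\dot\theta(s')\,ds\,ds'\ge0.
\]
Integrating the remaining term by parts, we obtain
\begin{equation}\label{eq:energy}
E(t)+\frac12\int_{t_0}^t\sum_i\Delta_im_i^2\le C\Big(1+\sup_{s\le t}\|\theta(s)\|\Big).
\end{equation}
Gronwall's inequality gives $E(t)\le C(1+\sup_{s\le t}\|\theta(s)\|)$. Since $E$ dominates a multiple of $\|\theta\|^2$, the trajectory is bounded. Then \eqref{eq:energy} gives $m\in L^2$. As $\dot m$ is bounded, $m\to0$, and so $\dot\theta\to0$. Dominated convergence now gives $g-K*g\to0$, hence $g\to0$.

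\textbf{General objectives.}
By Bochner's theorem, $e^{b|t|/4}K(|t|)=\int e^{\ii\omega t}\,d\sigma(\omega)$ for a positive measure $\sigma$ of mass $K(0)$. Put
\[
y_{i,\omega}(t)=\int_0^te^{(\ii\omega-b/4)(t-s)}g_i(s)\,ds,\qquad R_i=\int|y_{i,\omega}|^2\,d\sigma(\omega).
\]
Then $m_i=\int y_{i,\omega}\,d\sigma$, so $m_i^2\le K(0)R_i$ and $\dot R_i=-\frac b2R_i+2g_im_i$. Therefore $E=f-\min f+\frac12\sum_iw_iR_i$ satisfies $\dot E=-\frac12\sum_i\Delta_iR_i$. Gronwall's inequality bounds $E$, and coercivity bounds $\theta$. It follows that $m\in L^2$, and we conclude as before.
\end{proof}

Necessity is proved in Section~\ref{sec:cycles}. We first evaluate the two criteria.

\begin{corollary}\label{cor:mix}
Let $K(t)=\sum_jp_ja_je^{-a_jt}$ be a finite mixture, with $a_j,p_j>0$ and $\sum_jp_j=1$. The flow converges
\begin{align*}
&\text{on all strongly convex quadratics}&&\Longleftrightarrow\quad \sum_j\frac{p_j}{a_j}\le\frac4b,\\
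&\text{on all coercive $C^2$ objectives}&&\Longleftrightarrow\quad \max_j\frac1{a_j}\le\frac4b.
\end{align*}
\end{corollary}

\begin{proof}
Here $\varrho(\omega)=\sum_jp_j\big(1-\frac b{4a_j}\big)\frac{a_j^2}{a_j^2+\omega^2}$. The limit $\omega\to0$ shows that the first inequality is necessary. Both factors increase with $a_j$, so Chebyshev's sum inequality shows that it is sufficient. Next, $e^{-(a_j-b/4)|t|}$ is positive definite when $a_j\ge b/4$. If some $a_j<b/4$, then $e^{b|t|/4}K(|t|)$ is unbounded and hence not positive definite.
\end{proof}

For example, take the AdEMAMix-type kernel with memories of $10$ and $10^4$ steps, weighted $1:5$, and a second-moment memory of $10^3$ steps. Its mean memory is $8335>4000$, so its flow cycles on some strongly convex quadratic. With weights $2:1$ the mean memory is $3340$. That flow converges on every such quadratic, but diverges on some coercive objective.

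\section{Periodic orbits on quadratics}\label{sec:cycles}

Along a periodic orbit on a quadratic, the gradient does no net work at any single frequency. Adam's nonlinearity moves energy between frequencies, and different coordinates can do so in different ways. We therefore look for finitely many scalar signals whose work cancels, frequency by frequency. By duality, the only obstruction is a Fourier multiplier. We show that no such multiplier exists, and then assemble the Hessian from the signals.

The substitution $\theta\mapsto\omega\theta(\cdot/\omega)$ replaces $(K,b,f)$ by $(\omega^{-1}K(\cdot/\omega),\,b/\omega,\,\omega f(\cdot/\omega))$. We use it to normalize periods.

\subsection{Periodic signals and multipliers}

Let $\cA$ be the space of continuous real functions on $\R$ with $g(t+\pi)=-g(t)$, with the uniform norm. Write $\langle\cdot\rangle$ for the mean over $[0,2\pi]$, and $\hat g(k)=\langle ge^{-\ii kt}\rangle$. Only odd $k$ occur. Let $\cA_N\subset\cA$ consist of the trigonometric polynomials of degree at most $N$. The steady-state operators are
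\[
Mg(t)=\int_0^\infty K(s)g(t-s)\,ds,\qquad Vg(t)=\int_0^\infty be^{-bs}g(t-s)^2\,ds,\qquad Ug=\Psi(Vg)\,Mg,
\]
where $\Psi(v)=1/(\sqrt v+\epsilon)$. Note that $\Psi'<0<\Psi''$, that $U$ maps $\cA$ to $\cA$, and that $Vg$ lies between two positive multiples of $\langle g^2\rangle$. The operator $M$ multiplies $\hat g(k)$ by $\kappa_k:=\cK(\ii k)$. For $g\ne0$, the functions $m=Mg$, $v=Vg$ and $u=Ug$ satisfy
\begin{equation}\label{eq:udot}
\dot u=\Psi(v)\dot m+b\,m\,\Psi'(v)(g^2-v).
\end{equation}

Put $Z_k(g)=\overline{\hat g(k)}\,\hat u(k)$. Given complex numbers $q_k$ for odd $k>0$, set $q_{-k}=\bar q_k$, and let $Q$ multiply $\hat g(k)$ by $q_k$. With $r_k=q_k/k$, define
\begin{equation}\label{eq:D}
D_q(g):=\langle Qg\cdot Ug\rangle=2\sum_{k>0}\Re\big(\bar q_kZ_k(g)\big)=2\sum_{k>0}\Im\Big(\overline{r_k\hat g(k)}\;\widehat{\dot u}(k)\Big).
\end{equation}

\begin{lemma}\label{lem:saw}
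Suppose that $q_k=o(k)$ and that $D_q\ge0$ on every $\cA_N$. Then every trigonometric polynomial $g\in\cA$ satisfies
\begin{equation}\label{eq:saw}
\int_0^\pi e^{bt/2}\,Qg\cdot Mg\,dt\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $B\neq0$ be a real $\pi$-periodic trigonometric polynomial. Put $g^\Omega=g+\sqrt2\,\lambda B\cos\Omega t$, with $\lambda>0$ and $\Omega$ odd. As $\Omega\to\infty$, we have $Mg^\Omega\to Mg$ and $Vg^\Omega\to Vg+\lambda^2VB$ uniformly. By \eqref{eq:udot}, the derivative of $Ug^\Omega$ stays bounded. The signal $g^\Omega-g$ has a fixed number of nonzero Fourier coefficients. They are bounded and located at $|k|=\Omega+O(1)$, so they contribute $o(1)$ to the last sum in \eqref{eq:D}. Hence
\[
\big\langle Qg\cdot Mg\cdot\Psi(Vg+\lambda^2VB)\big\rangle\ge0.
\]
Multiplying by $\lambda$ and letting $\lambda\to\infty$ replaces the weight by $(VB)^{-1/2}$. Now let $B$ run through the $L^2$-normalized Dirichlet kernels of period $\pi$, so that $B^2$ concentrates on $\pi\mathbb Z$. Then $VB$ stays between positive constants and tends to a multiple of $e^{-bt}$ on $(0,\pi)$.
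\end{proof}

This lemma already settles the case of general objectives.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:general}]
For $g\in C_c^\infty(0,\infty)$ and $\tilde g=e^{bt/4}g$,
\[
\int_0^\infty e^{bt/2}g\,(K*g)\,dt=\frac12\iint e^{b|t-s|/4}K(|t-s|)\,\tilde g(t)\tilde g(s)\,dt\,ds.
\]
If (b) fails, this is negative for some $g$. Extend $g$ antiperiodically with a large half-period. On the first half-period, $Mg$ is then as close as we wish to $K*g$. Rescale the half-period to $\pi$ and approximate by a trigonometric polynomial. This violates \eqref{eq:saw} for $q\equiv1$. By Lemma~\ref{lem:saw}, there is a trigonometric polynomial in $\cA$, again called $g$, with $\langle g\,Ug\rangle<0$. After a time shift, $g(0)\neq0$.

The function $x(t)=-\int_0^t\sU g$ is smooth on $[0,\infty)$. It is bounded, because $\sU g-Ug$ decays exponentially. For small $\eta>0$ and $c=\eta/(\eta+\epsilon)$, the function $\Theta(t)=\int_0^t(g\dot x-\eta c)$ tends to $+\infty$. Extend $x$ and $\Theta$ smoothly to $t<0$, with $x$ bounded and $\Theta(-\infty)=+\infty$. Define
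\[
f(\theta_1,ct)=\Theta(t)+g(t)\big(\theta_1-x(t)\big)+\tfrac12\big(\theta_1-x(t)\big)^2.
\]
This function is coercive, and $\nabla f(x(t),ct)=(g(t),-\eta)$ for $t\ge0$. Hence $(x(t),ct)$ solves \eqref{eq:flow}, and $f=\Theta(t)\to\infty$ along it.
\end{proof}

\subsection{Absence of multipliers}

Suppose that $K$ is lagging and that $\varrho(\omega)<0$ for some $\omega>0$. If $\Re\cK(\ii\omega)<0$, replace $\omega$ by a smaller frequency at which $\Re\cK$ vanishes. In either case, after rescaling this frequency to $1$, we have
\begin{equation}\label{eq:viol}
|\Re\kappa_1|<-\frac b4\Im\kappa_1.
\end{equation}
We assume \eqref{eq:viol} for the rest of the section.

\begin{lemma}\label{lem:pick}
If $\Im q_1\ge0$ and \eqref{eq:saw} holds for all trigonometric polynomials in $\cA$, then $q=0$.
\end{lemma}

\begin{proof}
Since $Q$ and $M$ are real operators, $\Re\int_0^\pi e^{bt/2}Qg\,\overline{Mg}\ge0$ for complex $g$ as well. For odd $j,k$,
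\[
\int_0^\pi e^{bt/2}e^{\ii(k-j)t}\,dt=\frac{e^{b\pi/2}-1}{b/2+\ii(k-j)}.
\]
Hence the Hermitian matrix
\[
T_{jk}=\frac{q_k\bar\kappa_j+\kappa_k\bar q_j}{b/2+\ii(k-j)}
\]
is positive semidefinite. Let $\psi=\arctan(4/b)$. The submatrix with indices $\pm1$ gives $\Re(q_1\bar\kappa_1)\ge|q_1\kappa_1|\cos\psi$. By \eqref{eq:viol}, $\arg\kappa_1\in(-\pi+\psi,-\psi)$. If $q_1\ne0$, then $\arg q_1\in(-\pi,0)$, contrary to the hypothesis. So $q_1=0$ and $T_{11}=0$. The whole row $T_{1k}$ must then vanish, which gives $q_k\bar\kappa_1=0$ for all $k$.
\end{proof}

Lemmas~\ref{lem:saw} and~\ref{lem:pick} exclude infinite multipliers of growth $o(k)$. A finite-dimensional Hessian requires a statement about finitely many frequencies, with no growth assumption.

\begin{definition}
An \emph{$N$-multiplier} is a family $q_k=kr_k$, indexed by odd $0<k\le N$, such that $\max_k|r_k|=1$, $\Im r_k\ge0$ for all $k$, and $D_q\ge0$ on $\cA_N$.
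\end{definition}

A resonance between four frequencies forces $r$ to be almost additive.

\begin{lemma}\label{lem:additive}
There is a constant $C$, independent of $N$, such that every $N$-multiplier satisfies
\begin{equation}\label{eq:add}
|r_l-r_j-r_k|+|\Im r_l|\le Cj^{-1/2}
\end{equation}
whenever $j,k>0$ are odd, $k\ge3j$ and $l=j+k+1\le N$.
\end{lemma}

\begin{proof}
We may assume $j\ge5$. Take $g=2\delta\cos t+\chi$, where $\delta=j^{-1/2}$ and
\[
\chi=2\Re\big(z_je^{\ii jt}+z_ke^{\ii kt}+z_le^{\ii lt}\big),\qquad|z_j|=|z_k|=|z_l|=1.
\]
The positive frequencies of $\chi^2-6$ are
\begin{equation}\label{eq:freq}
2j,\quad2k,\quad2l,\quad k\pm j,\quad l\pm j,\quad l\pm k,
\end{equation}
and all exceed $j$. Let $m_0=2\Re(\kappa_1e^{\ii t})$. Since $\ii\omega\cK(\ii\omega)=K(0)+O(1/\omega)$, we have, uniformly in $t$,
\[
v=6+O(\delta^2),\qquad m=\delta m_0+O(\delta^2),\qquad\dot m=\delta\dot m_0+K(0)\chi+O(\delta^2).
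\]
By \eqref{eq:udot},
\[
\dot u=\Psi(6)\big(\delta\dot m_0+K(0)\chi\big)+\delta\,b\,\Psi'(6)\,m_0(\chi^2-6)+O(\delta^2).
\]
The only frequencies in \eqref{eq:freq} at distance $1$ from $j$, $k$ or $l$ are $l-k=j+1$, $l-j=k+1$ and $k+j=l-1$. So the coefficients of $m_0(\chi^2-6)$ at $j$, $k$ and $l$ are $2\bar\kappa_1z_l\bar z_k$, $2\bar\kappa_1z_l\bar z_j$ and $2\kappa_1z_jz_k$. Frequency $1$ contributes $O(\delta^2)$ to \eqref{eq:D}. Therefore
\begin{align*}
0\le\tfrac12D_q(g)={}&-\Psi(6)K(0)\Im(r_j+r_k+r_l)\\
&+2\delta\,b\,\Psi'(6)\Im\big[(\bar r_l-r_j-r_k)\,\kappa_1z_jz_k\bar z_l\big]+O(\delta^2).
\end{align*}
The first term is nonpositive, $\kappa_1\ne0$, and the phases are arbitrary. Hence $|\bar r_l-r_j-r_k|\le C\delta$. Taking imaginary parts gives $0\le\Im r_l\le C\delta$, and \eqref{eq:add} follows.
\end{proof}

\begin{proposition}\label{prop:nomult}
For some $N$ there is no $N$-multiplier.
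\end{proposition}

\begin{proof}
Suppose that there is one, $r^N$, for every $N$. Choose $k_N$ with $|r^N_{k_N}|=1$. Adding \eqref{eq:add} for $k=3j$, $4j+1$ and $5j+2$ gives
\begin{equation}\label{eq:contract}
3|r^N_j|\le|r^N_{3j}|+|r^N_{6j+3}|+Cj^{-1/2}\qquad(6j+3\le N).
\end{equation}
So, along a subsequence, either $k_N$ is constant or $k_N/N\to x_*\in[\frac16,1]$.

\textbf{The maximum is at a fixed frequency.}
A further subsequence converges pointwise to a bounded sequence $r\ne0$. The numbers $q_k=kr_k$ satisfy $\Im q_1\ge0$, and $D_q\ge0$ on every $\cA_N$. By \eqref{eq:contract}, $3\limsup|r_j|\le2\limsup|r_j|$, so $q_k=o(k)$. Lemmas~\ref{lem:saw} and~\ref{lem:pick} give $q=0$, a contradiction.

\textbf{The maximum is at a frequency of order $N$.}
Let $\rho_N(x)=r^N_k$, where $k\le N$ is a positive odd integer nearest to $Nx$. Along a subsequence, $\rho_N\to\rho$ weakly-$*$ in $L^\infty(0,1)$. Suppose that $l/N\to x\in(0,1]$. Averaging \eqref{eq:add} over odd $j\in[l/10,l/5]$ gives
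\[
r^N_l\longrightarrow\frac{10}x\int_{x/10}^{x/5}\big(\rho(y)+\rho(x-y)\big)\,dy.
\]
Thus $\rho_N$ converges pointwise, and we may take $\rho(x)$ to be the right-hand side. This formula makes $\rho$ continuous on $(0,1]$, and then $C^1$. By \eqref{eq:add}, $\rho$ is real and $\rho(y+y')=\rho(y)+\rho(y')$ whenever $y'>3y>0$ and $y+y'<1$. Differentiating in $y$ shows that $\rho'$ is constant on $(4y,1)$ for every small $y$. Hence $\rho(x)=cx$ with $c$ real, and $c\ne0$ because $|\rho(x_*)|=1$. By dominated convergence,
\begin{equation}\label{eq:linear}
\sum_{0<k\le N,\ k\text{ odd}}|r^N_k-ck/N|=o(N).
\end{equation}

We exclude this profile with a short pulse. Let
\[
\chi(t)=N^{-3/2}\big(J_N(t)-J_N(t-\pi)\big),\qquad J_N(t)=\frac{\sin^2(Nt/2)}{\sin^2(t/2)}=\sum_{|k|<N}(N-|k|)e^{\ii kt}.
\]
Then $\chi\in\cA_N$, $|\chi|\le\sqrt N$ and $\langle|\chi|\rangle\le2N^{-1/2}$. Let $g_0\in\cA_1$ satisfy $Mg_0=\cos t$, and put $g=\operatorname{sgn}(c)g_0+\chi$. The mean $\langle g^2\rangle$, and hence $v$, stays between positive constants. Moreover,
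\begin{gather*}
m=\operatorname{sgn}(c)\cos t+O(N^{-1/2}),\qquad\dot m=O(1+|g|),\\
\langle\dot g^2\rangle=O(N^2),\qquad\langle g^4\rangle=O(N),\qquad\langle|g|^5\rangle=O(N^{3/2}).
\end{gather*}
By \eqref{eq:udot}, $\dot u=b\,m\,\Psi'(v)g^2+O(1+|g|)$. In particular, the Fourier coefficients of $\dot u$ are bounded. Since $|\hat g(k)|\le2N^{-1/2}$ for $k\ge3$, equations \eqref{eq:D} and \eqref{eq:linear} give
\[
D_q(g)=\frac cN\langle\dot g\,\dot u\rangle+o(\sqrt N).
\]
Integrating by parts and using $\dot v=b(g^2-v)$, we find
\begin{align*}
\langle\dot g\,\dot u\rangle&=-\frac b3\Big\langle g^3\frac d{dt}\big(m\Psi'(v)\big)\Big\rangle+O(N)
=-\frac{b^2}3\big\langle m\,\Psi''(v)\,g^5\big\rangle+O(N)\\
&=-\frac{b^2}3\operatorname{sgn}(c)\big\langle\Psi''(v)\,\chi^5\cos t\big\rangle+O(N).
\end{align*}
The last integrand has period $\pi$. For large $N$, we have $\chi\ge-2N^{-3/2}$ on $[-\frac\pi2,\frac\pi2]$ and $\chi\ge\frac12\sqrt N$ on $[-\frac1N,\frac1N]$. So the last mean is at least a positive multiple of $N^{3/2}$. Therefore $D_q(g)<0$ for large $N$, a contradiction.
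\end{proof}

\subsection{Construction of the Hessian}

\begin{proposition}\label{prop:cycle}
There are a positive definite $H\in\R^{n\times n}$ and $x\in\cA^n$ such that no component of $g=Hx$ vanishes identically and $\dot x_i=-Ug_i$ for all $i$.
\end{proposition}

\begin{proof}
\textbf{Balancing the frequencies.}
Take $N$ from Proposition~\ref{prop:nomult}, and let $d$ be the number of odd $k\in[1,N]$. Let $\mathcal C\subset\mathbb C^d$ be the convex cone generated by the vectors $Z(g)=(Z_k(g))_k$ with $g\in\cA_N$. A proper convex cone in a finite-dimensional space lies in a closed half-space. If $\mathcal C+\ii[0,\infty)^d$ were proper, the normal to that half-space would give an $N$-multiplier. Hence
\begin{equation}\label{eq:cone}
\mathcal C+\ii[0,\infty)^d=\mathbb C^d.
\end{equation}
In particular, the vectors $\Re Z(g)$ span $\R^d$. So do the vectors $\frac d{ds}\big|_{s=1}\Re Z(sg)$ with $g\ne0$, because $Z(sg)\to0$ as $s\to0$. Choose $g^1,\dots,g^d$ for which these derivatives form a basis. By \eqref{eq:cone}, there are finitely many further nonzero signals $g^j$ and weights $p_j>0$ such that
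\[
\sum_{j\le d}Z(s_jg^j)+\sum_{j>d}p_jZ(g^j)\in-\ii\,(0,\infty)^d
\]
at $s=(1,\dots,1)$. By the implicit function theorem, this remains true for nearby rational $p_j$ and a suitable nearby $s=s^*$.

Clear denominators by repeating signals. We obtain a vector $P(s)\in\cA_N^F$ with nonzero components, smooth in $s\in\R^d$ near $s^*$, such that
\begin{equation}\label{eq:balance}
\sum_{j=1}^FZ(P_j(s^*))\in-\ii\,(0,\infty)^d,\qquad\partial_s\Re\sum_{j=1}^FZ(P_j(s))\Big|_{s=s^*}\ \text{is invertible}.
\end{equation}

\textbf{A positive convolution operator.}
Let $Xg(t)=\frac12\int_t^{t+\pi}Ug$. This is the primitive of $-Ug$ in $\cA$, so $\widehat{Xg}(k)=\ii\,\widehat{Ug}(k)/k$. We apply $X$ componentwise. For $(G,s)\in\cA^F\times\R^d$ near $(P(s^*),s^*)$, put
\[
\sigma_k(G,s)=\widehat{P(s)}(k)^*\,\widehat{XG}(k),
\]
where the star denotes the conjugate transpose. Then $\sigma_k(P(s),s)=\frac\ii k\sum_jZ_k(P_j(s))$. By \eqref{eq:balance}, each $\sigma_k$ is positive at the base point. For the same reason, the map $\mathcal F(G,s)=\big(G-P(s),\,\Im\sigma(G,s)\big)$ vanishes there and has invertible derivative. Define
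\[
W_k=\frac{\widehat{P(s)}(k)\,\widehat{P(s)}(k)^*}{\Re\sigma_k}\succeq0,\qquad W(\tau)=2\Re\sum_{0<k\le N}W_ke^{\ii k\tau}.
\]
With $\tau_l=2\pi l/p$, consider the convolution with $W$ and its Riemann sum:
\[
\Pi y(t)=\frac1{2\pi}\int_0^{2\pi}W(\tau)y(t-\tau)\,d\tau,\qquad\Pi_py(t)=\frac1p\sum_{l=1}^pW(\tau_l)y(t-\tau_l).
\]
Comparing Fourier coefficients shows that $\Pi XG=P(s)$ whenever $\Im\sigma=0$.

\textbf{A finite matrix.}
Near the base point, $X$ is a smooth map into $C^1$, because every second moment is bounded below. So the map $\mathcal E(G,s)=(\mu+\Pi_p-\Pi)XG$ and its derivative are $O(\mu+1/p)$ there. For small $\mu>0$ and large $p$, the contraction principle solves
\begin{equation}\label{eq:fixed}
\mathcal F(G,s)=\big(\mathcal E(G,s),0\big).
\end{equation}
The solution satisfies $G=(\mu+\Pi_p)XG$. Let $n=pF$, let $x$ have blocks $XG(\cdot+\tau_j)$ for $1\le j\le p$, and set
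\[
H=\mu I+\frac1p\big[W(\tau_j-\tau_l)\big]_{j,l=1}^p.
\]
The blocks of $Hx$ are $G(\cdot+\tau_j)$, so $\dot x=-U(Hx)$. The matrix $H$ is symmetric, because $W(-\tau)=W(\tau)^\top$. For $y=(y_1,\dots,y_p)\in\R^n$ and $\tilde y_k=\sum_le^{-\ii k\tau_l}y_l$,
\[
y^\top Hy=\mu\|y\|^2+\frac2p\sum_k\tilde y_k^*W_k\tilde y_k.
\]
Hence
\begin{equation}\label{eq:Hbound}
\mu I\preceq H\preceq\Big(\mu+2\sum_k\|W_k\|\Big)I,
\end{equation}
which completes the proof.
\end{proof}

The orbit $x$ carries the moments produced by its infinite past, whereas the flow \eqref{eq:flow} starts with none. The Appendix adds coordinates that steer the flow onto a nearby cycle while keeping the Hessian symmetric and positive definite. Proposition~\ref{prop:steer} there completes the proof of Theorem~\ref{thm:quad}.

\section{Bridge to discrete Adam}\label{sec:discrete}

Part (i) below is a discrete form of the known energy argument \cite{dasilva,barakat}, included for comparison. Part (ii) is the new statement.

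\begin{theorem}\label{thm:discrete}
Consider Adam \eqref{eq:adam} with $0<\beta_1<1$ and $\beta_2=\beta_1^\gamma$.
\begin{itemize}
\item[(i)] Let $0<\gamma<4$. If $f$ is bounded below, $\nabla f$ is $L$-Lipschitz and $\alpha L/\epsilon<2-\gamma/2$, then $\nabla f(\theta_k)\to0$.
\item[(ii)] Let $\gamma>4$. There are constants $c,C>0$ and $\bar\beta<1$, depending only on $\gamma$, with the following property. For all $\beta_1>\bar\beta$ and $\alpha,\epsilon>0$, there are a positive definite $H$ and a point $\theta_0$ such that the iterates for $f=\frac12\theta^\top H\theta$ approach a nonconstant periodic sequence, and
\[
\frac{\alpha\|H\|}\epsilon\le C(1-\beta_1),\qquad\liminf_{k\to\infty}\|\theta_k\|_\infty\ge\frac{c\,\alpha}{1-\beta_1}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Proof of (i).}
Write the step as $-\alpha w_km_k$, and let $e_k=\sum_iw_{k,i}m_{k,i}^2$. As $k\to\infty$, we have $w_k\le(\beta_2^{-1/2}+o(1))w_{k-1}$ and $w_k\le1/\epsilon+o(1)$. Substituting $(1-\beta_1)g_k=m_k-\beta_1m_{k-1}$ in the descent lemma gives
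\[
f(\theta_k)-f(\theta_{k-1})\le-\frac\alpha{1-\beta_1}\Big[e_k-\big(\beta_1^{1-\gamma/4}+o(1)\big)\frac{e_k+e_{k-1}}2\Big]+\Big(\frac{L\alpha^2}{2\epsilon}+o(1)\Big)e_k.
\]
By concavity, $(1-\beta_1^{1-\gamma/4})/(1-\beta_1)\ge1-\gamma/4>\alpha L/(2\epsilon)$. Summing shows that $\sum e_k<\infty$ and that $f(\theta_k)$ is bounded. Since $\|\nabla f\|^2\le2L(f-\inf f)$, the gradients are bounded, so $w_k$ is bounded below. Hence $m_k\to0$ and $g_k\to0$.

\textbf{Proof of (ii).}
The flow with $K=e^{-t}$, $b=\gamma$ and $\epsilon=1$ has $\kappa_1=(1-\ii)/2$, so it satisfies \eqref{eq:viol}. Fix the family $P(s)$ of \eqref{eq:balance} for this flow. Let $p=2\lceil\pi/\log(1/\beta_1)\rceil$ and $h=2\pi/p$, so that $h/(1-\beta_1)\to1$ as $\beta_1\to1$. On antiperiodic functions on the grid $h\mathbb Z$, replace $M$, $V$ and $X$ by
\[
(1-\beta_1)\sum_{j\ge0}\beta_1^jg(t-jh),\qquad(1-\beta_2)\sum_{j\ge0}\beta_2^jg(t-jh)^2,\qquad\frac h2\sum_{j=0}^{p/2-1}Ug(t+jh).
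\]
Then $Xg(t+h)-Xg(t)=-hUg(t)$. Define Fourier coefficients and $\Pi$ by grid averages, so that $\Pi=\Pi_p$.

These sums are Riemann sums for the continuous operators. Hence the functions $s\mapsto\sigma_k(P(s),s)$ converge in $C^1$ to their continuous counterparts as $\beta_1\to1$. For $\beta_1$ near $1$, the discrete map $\mathcal F$ therefore has a nondegenerate zero with $s$ near $s^*$, at which each $\sigma_k$ is bounded below uniformly in $\beta_1$. For sufficiently small $\mu\in(0,1]$ we solve \eqref{eq:fixed} with $\mathcal E=\mu XG$. This gives a cycle $x$ and, by \eqref{eq:Hbound}, a Hessian with $\|H\|\le C$. The vector $x(t)$ contains all grid values of $XG$, so the lower bound on $\sigma_1$ gives $\|x(t)\|_\infty\ge c$ for all $t$.

The discrete form of Proposition~\ref{prop:steer} now gives a run of \eqref{eq:adam} with stepsize $h$ and $\epsilon=1$ that approaches a cycle, with bounds of the same form. Finally, multiply the iterates by $\alpha/h$ and the Hessian by $\epsilon h/\alpha$. This produces a run with parameters $(\alpha,\epsilon)$ and the stated bounds.
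\end{proof}

\section{Lagrangian interpretation}\label{sec:lagr}

It is shown in \cite{heredia2} that a causal force cannot satisfy the reciprocity condition of a nonlocal action. The oscillator-bath construction \cite{zwanzig,caldeira} avoids this obstruction by placing the arrow of time in the initial conditions. We apply it to \eqref{eq:second}. The masses $1/w_i(t)$ are evaluated along the solution and are not varied.

\begin{proposition}\label{prop:lagr}
Let $f=\frac12\theta^\top H\theta$ with $H$ positive definite, and write $\|y\|_H^2=y^\top Hy$. Every solution of \eqref{eq:flow} solves the Euler--Lagrange equations of
\[
\mathcal L=\frac12\sum_i\frac{\dot\theta_i^2}{w_i(t)}-\frac b4f(\theta)+\frac1\pi\int_0^\infty\varrho(\omega)\Big(\frac{\|\dot y_\omega\|_H^2}{\omega^2}-\|y_\omega-\theta\|_H^2\Big)d\omega,
\]
with the local friction force $-\frac b4\dot\theta_i/w_i$ and with $y_\omega(0)=\dot y_\omega(0)=0$. For lagging $K$, the flow converges on all strongly convex quadratics if and only if all the bath masses $2\varrho(\omega)/(\pi\omega^2)$ are nonnegative.
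\end{proposition}

\begin{proof}
The bath equation $\ddot y_\omega=-\omega^2(y_\omega-\theta)$ gives $\theta-y_\omega=\frac d{dt}\big(\cos(\omega\,\cdot)*\theta\big)$. Since $\varrho=O(\omega^{-2})$, Fourier inversion gives $\Gamma(t)=\frac2\pi\int_0^\infty\varrho(\omega)\cos\omega t\,d\omega$. The bath therefore exerts the force $-\frac d{dt}(\Gamma*H\theta)$, and the equation for $\theta$ is \eqref{eq:second}. The last claim is Theorem~\ref{thm:quad}.
\end{proof}

\section{Conclusions}

Convergence of the causal Adam flow is decided by the positivity of a time-symmetric kernel. That kernel is $\Gamma(|t|)$ for quadratics and $e^{b|t|/4}K(|t|)$ for general objectives. For standard Adam the boundary is $\beta_2=\beta_1^4$ in both cases. Beyond it, neither strong convexity nor a constant Hessian restores convergence. For methods with several buffers the two boundaries differ, and Corollary~\ref{cor:mix} gives both in closed form.

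The counterexamples are worst-case statements. Their dimension is not explicit, because Proposition~\ref{prop:nomult} is proved by compactness. We do not show that the cycles attract an open set of initial points. The sufficiency proofs apply unchanged to the isotropic second moment of \cite{heredia1,heredia2}, but the construction of $H$ uses coordinatewise normalization. The exact thresholds in fixed dimension, and for the isotropic flow on quadratics, are not determined here.

\appendix

\section{Appendix: Reaching the cycle from zero memory}

\begin{proposition}\label{prop:steer}
Let $H$, $x$ and $g=Hx$ be constructed as in Proposition~\ref{prop:cycle}. There are a positive definite matrix $\widetilde H$, of larger size and with $\|\widetilde H\|\le\|H\|+2$, and a solution of \eqref{eq:flow} for $\widetilde H$ that approaches a periodic function. Moreover, $n$ components of that function can be taken arbitrarily close to $x$. The same holds for \eqref{eq:adam} and the discrete cycle of Section~\ref{sec:discrete}.
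\end{proposition}

We use Graves' theorem \cite{graves} in the following form. For every bounded surjection $\Lambda$ between Banach spaces there is $c>0$ such that a map $\mathcal G$ on a closed ball of radius $r$ about $u_0$ has a zero whenever $\operatorname{Lip}(\mathcal G-\Lambda)\le c$ and $\|\mathcal G(u_0)\|\le cr$. In particular, $C^1$ maps with surjective derivative are open.

\paragraph{Settings.}
Fix a small $\lambda\in(0,1]$, put $\lambda'=\lambda/\epsilon$, and let $z$ solve $\dot z=-\lambda'\sM z$ with $z(0)=1$. We require $\int_0^\infty K(s)e^{2\lambda's}\,ds<2$. As long as $\dot z\ge-2\lambda'z$, the function $z$ is positive and decreasing, and
\[
z(t)\le\sM z(t)\le z(t)\,\frac{\int_0^tK(s)e^{2\lambda's}\,ds}{\int_0^tK(s)\,ds}<2z(t).
\]
By continuity this holds for all $t$. So $z$ decreases strictly and exponentially to $0$, and $\sS z$ decreases strictly from $1$ to $0$.

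For $\delta>0$, let $Y$ be the Banach space of continuous functions on $[0,\infty)$ with $e^{\delta t}y(t)\to0$, normed by $\sup e^{\delta t}|y(t)|$. We choose $\delta$ with the following properties.
\begin{itemize}
\item $K(t)+e^{-bt/2}\le Ce^{-2\delta t}$.
\item $z\in Y$, and the solution of $\dot y+\lambda'\sM y=\varphi$ with $y(0)=0$ depends boundedly on $\varphi$ in $Y$.
\item Write the steady-state flow as an ordinary differential equation by adjoining its moment buffers. No Floquet exponent of its linearization along $x$ has real part $-\delta$.
\end{itemize}
The second property holds for small $\delta$. Indeed, after adjoining the buffers of $K$, the coefficient matrix of that equation converges as $t\to\infty$. For small $\lambda$, the limit has one eigenvalue $-\lambda'+o(\lambda')$ and all others near the spectrum of $\mathbf F$, so it is Hurwitz. The third property excludes finitely many $\delta$.

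\paragraph{The decaying response.}
For scalar $G\in\cA$ and $e\in Y$, define
\[
\cY(G,e)(t)=\int_t^\infty\big[\sU(G+e)-UG\big]\,ds.
\]
Thus $XG+\cY(G,e)$ has derivative $-\sU(G+e)$.

\begin{lemma}\label{lem:regular}
The map $\cY:\cA\times Y\to Y$ is continuous. If $G(0)+e(0)\ne0$, there is a bounded linear operator $\cY'$ on $Y$ such that the Lipschitz constant of $\cY(\tilde G,\cdot)-\cY'$, on the ball of radius $r$ about $e$, tends to $0$ as $\tilde G\to G$ and $r\to0$.
\end{lemma}

\begin{proof}
The operators $\sM$, $\sS$ and $\int_t^\infty$ are bounded on $Y$, and $|\sS(G+e)-\sS(G+\tilde e)|\le\sS(e-\tilde e)$. Also,
\[
|\sM G-MG|+|\sS G-\sqrt{VG}|\le C\|G\|_\infty e^{-2\delta t}.
\]
Hence $\cY$ takes values in $Y$ and is Lipschitz in $e$ on bounded sets. As $\tilde G\to G$ with $e$ fixed, the integrands converge uniformly and are dominated by a fixed element of $Y$. They therefore converge in $Y$.

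Let $G(0)+e(0)\ne0$. Then $\hat v=(\sS(G+e))^2$ is bounded below on compact intervals, and on all of $[0,\infty)$ if $G\ne0$. Wherever it is bounded below, $\sU=\sM\cdot\Psi(\sS^2)$ is a smooth function of a linear and a quadratic operator. Its derivative is
\begin{equation}\label{eq:Uprime}
\sU'\varphi=\Psi(\hat v)\,\sM\varphi+2\,\sM(G+e)\,\Psi'(\hat v)\,\frac{(be^{-b\,\cdot})*\big((G+e)\varphi\big)}{c_2}.
\end{equation}
In the weighted operator norm, this depends continuously on $G+e$ in the uniform norm. This proves the claim for $G\ne0$, with $\cY'\varphi=\int_t^\infty\sU'\varphi$.

If $G=0$, the same argument applies on each $[0,T]$. On $[T,\infty)$, write
\[
\sU=\frac\sM\epsilon-\frac{\sM\cdot\sS}{\epsilon(\sS+\epsilon)}.
\]
The Lipschitz constant of the last term is at most a multiple of the supremum of $|\sM|+\sS$ over $t\ge T$ and over the inputs concerned. This is arbitrarily small when $T$ is large and $\tilde G$ and $r$ are small.
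\end{proof}

\paragraph{A dense family of forces.}
For $A\ne0$, put
\[
\phi_A:=\cY(0,Az)=\int_t^\infty\frac{A\,\sM z}{|A|\,\sS z+\epsilon},\qquad\phi_A':=\partial_A\phi_A=\int_t^\infty\frac{\epsilon\,\sM z}{(|A|\,\sS z+\epsilon)^2}.
\]
The closed span in $C[0,1]$ of the functions $s\mapsto(As+\epsilon)^{-2}$, $A>0$, contains their $A$-derivatives at $A=0$, and hence all polynomials. Now $\sS z$ decreases strictly to $0$, and $\sM z\in Y$ is positive. So the closed span in $Y$ of the integrands of $\phi'_A$ contains every compactly supported continuous function. It follows that the $\phi'_A$ span a dense subspace of $Y$.

Let $\Sigma$ be the set of sums of an even number of functions $\phi_A$. It is an additive group, since $\phi_{-A}=-\phi_A$. Its closure contains $s\phi'_A=\lim_{k\to\infty}k(\phi_{A+s/k}+\phi_{-A})$ for every real $s$. Hence $\Sigma$ is dense in $Y$.

\paragraph{Steering with external forces.}
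Choose $e^0\in Y^n$ with $g_i(0)+e^0_i(0)\ne0$ for all $i$. By Lemma~\ref{lem:regular}, $\Phi(e)=e-H\cY(g,e)$ is $C^1$ near $e^0$. We claim that the range of $\Phi'(e^0)$ is closed and has finite codimension.

Let $\varphi\in Y^n$, and solve $\dot y=-\sU'(Hy+\varphi)$ with $y(0)=0$. If $y\in Y^n$, then $\Phi'(e^0)(Hy+\varphi)=\varphi$. By \eqref{eq:Uprime}, adjoining the buffers turns this equation into a linear differential system whose coefficients converge to those of the linearization along $x$. By Floquet's theorem and the choice of $\delta$, the limiting periodic system has a bounded linear solution operator in $Y$: integrate the modes with exponent below $-\delta$ forward, and the others backward from infinity. By a Neumann series, so does the actual system on $[T,\infty)$ for large $T$. The solution it produces agrees with ours if their states agree at time $T$. This imposes finitely many continuous linear conditions on $\varphi$, which proves the claim.

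By density, there are $B_1,\dots,B_k>0$ such that the range of $\Phi'(e^0)$ and $(\operatorname{span}_\ell\phi'_{B_\ell})^n$ together span $Y^n$. The map
\[
(e,A)\longmapsto\Phi(e)-\Big(\sum_{\ell\le k}\big(\phi_{A_{i\ell}}+\phi_{-B_\ell}\big)\Big)_{i\le n}
\]
then has surjective derivative on a neighborhood of the point $e=e^0$, $A_{i\ell}=B_\ell$. The image of this neighborhood is open, so it meets $\Sigma^n$. Padding with pairs $\phi_1+\phi_{-1}$, we obtain an integer $\ell_0$ and a solution of
\begin{equation}\label{eq:limit}
\Phi(e)_i=\sum_{\ell=1}^{\ell_0}\phi_{A_{i\ell}},\qquad i=1,\dots,n.
\end{equation}
At this solution, all $A_{i\ell}$ and all $g_i(0)+e_i(0)$ are nonzero, and the derivative of the equation in $(e,A)$ is surjective.

\paragraph{Generating the forces by a symmetric Hessian.}
Let $1/\nu$ be a large integer, and let $H_\nu\to H$ be symmetric matrices, chosen below. Attach $\ell_0$ identical pairs of variables to each coordinate:
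\begin{equation}\label{eq:big}
\begin{aligned}
\dot\theta_i&=-\sU\big[(H_\nu\theta)_i+\textstyle\sum_\ell\xi_{i\ell}\big],\\
\dot\xi_{i\ell}&=-\sU\big[\zeta_{i\ell}+\sqrt\nu\,\xi_{i\ell}+\nu\theta_i\big],\\
\nu\dot\zeta_{i\ell}&=-\sU\big[\nu(\lambda\zeta_{i\ell}+\nu\xi_{i\ell})\big].
\end{aligned}
\end{equation}
In the variables $(\theta,\xi,\nu\zeta)$, the arguments of $\sU$ are given by a matrix $\mathbf A$. Let $\mathbf D=\operatorname{diag}(I,\nu^{-1}I,\nu^{-4}I)$. Then $\mathbf D^{1/2}\mathbf A\mathbf D^{-1/2}$ is symmetric. Its diagonal blocks are $H_\nu$, $\sqrt\nu I$ and $\lambda I$, and its other nonzero entries equal $\sqrt\nu$. Eliminating the two outer blocks leaves the Schur complement $\sqrt\nu I-O(\nu)$, so the matrix is positive definite for small $\nu$.

Let $\mathbf R$ repeat each variable as many times as the corresponding entry of $\mathbf D$, so that $\mathbf R^\top\mathbf R=\mathbf D$. Put
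\[
\widetilde H=\mathbf R\mathbf A\mathbf D^{-1}\mathbf R^\top+\lambda\big(I-\mathbf R\mathbf D^{-1}\mathbf R^\top\big).
\]
This matrix is symmetric and positive definite, and $\|\widetilde H\|\le\|H\|+2$ for small $\nu$. Since $\widetilde H\mathbf R=\mathbf R\mathbf A$, every solution of \eqref{eq:big} gives the solution $\mathbf R(\theta,\xi,\nu\zeta)$ of \eqref{eq:flow} for $\widetilde H$.

\paragraph{Persistence of the cycle.}
Replace $\sU$ by $U$ in \eqref{eq:big}, and work in $\cA$. The last equation reads $\dot\zeta+\lambda'M\zeta=O(\nu)$, where the remainder also has Lipschitz constant $O(\nu)$ on bounded sets. The operator $d/dt$ has a bounded inverse on $\cA$, and so does $d/dt+\lambda'M$ for small $\lambda$. The middle equation is $\xi=X(\zeta+\sqrt\nu\,\xi+\nu\theta_i)$, and $X$ is Lipschitz on bounded sets.

The contraction principle solves these equations first for $\zeta$ and then for $\xi=\Xi_\nu(\theta_i)$. On bounded sets, the size and the Lipschitz constant of $\Xi_\nu$ tend to $0$ with $\nu$. By uniqueness, $\Xi_\nu$ commutes with time shifts. We may therefore add $\ell_0\,\Xi_\nu(XG)$ to $\mathcal E$ in \eqref{eq:fixed} and solve again, keeping $\mu$ and $p$ fixed. This defines $H_\nu\to H$ and a periodic solution $(x^\nu,\xi^\nu,\zeta^\nu)\to(x,0,0)$. Let $g^\nu\to g$ and $G^\nu\to0$ be the arguments of $U$ in its first two equations.

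\paragraph{Persistence of the transient.}
We seek a solution of \eqref{eq:big} of the form $(x^\nu+y,\ \xi^\nu+\tilde\xi,\ \zeta^\nu+\tilde\zeta)$, with all corrections in $Y$ and $\tilde\zeta_{i\ell}(0)=A_{i\ell}$. With $y=\cY(g^\nu,e)$, it suffices to solve
\begin{align*}
e_i&=(H_\nu y)_i+\textstyle\sum_\ell\tilde\xi_{i\ell},\\
\tilde\xi_{i\ell}&=\cY\big(G^\nu_{i\ell},\ \tilde\zeta_{i\ell}+\sqrt\nu\,\tilde\xi_{i\ell}+\nu y_i\big),\\
\tilde\zeta_{i\ell}&=A_{i\ell}\,z+\mathcal N_{i\ell}^\nu(\tilde\zeta,\tilde\xi)
\end{align*}
for $(e,\tilde\xi,\tilde\zeta,A)$. Here $\mathcal N^\nu$ is obtained by applying the solution operator of $d/dt+\lambda'\sM$ to two terms. One is $-\lambda'(\sM-M)\zeta^\nu$. The other is the difference between the $O(\nu)$ remainders in the transient and periodic equations for $\zeta$. By the first estimates in the proof of Lemma~\ref{lem:regular}, the norm and the Lipschitz constant of $\mathcal N^\nu$ in $Y$ tend to $0$ on bounded sets.

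At $\nu=0$, eliminating $\tilde\zeta$ and $\tilde\xi$ reduces the system to \eqref{eq:limit}. So it has a solution at which its derivative $\Lambda$ is surjective. By Lemma~\ref{lem:regular}, the residual at that point tends to $0$ with $\nu$. On a small ball, and for small $\nu$, the system differs from $\Lambda$ by a map with arbitrarily small Lipschitz constant. Graves' theorem gives a solution for all small $\nu$. This proves Proposition~\ref{prop:steer} for the flow.

\paragraph{Discrete time.}
Fix $h$. Let $Y$ consist of sequences on $h\mathbb N_0$, and let $\sM$ and $\sS$ be the bias-corrected averages in \eqref{eq:adam}. Replace $d/dt$ by the forward difference quotient and $\int_t^\infty$ by $h\sum_{s\ge t}$. Two choices change. First, take $\lambda$ so small that also $2h\lambda'<1$ and
\[
(1-\beta_1)\sum_{j\ge0}\beta_1^j(1-2h\lambda')^{-j}<2.
\]
Induction then gives $0<z\le\sM z<2z$, and hence the same monotonicity of $z$ and $\sS z$. Second, take $\delta$ small and such that the monodromy matrix of the cycle has no eigenvalue of modulus $e^{-2\pi\delta}$. Every other step is unchanged, and no uniformity in $h$ is needed. \qed

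\end{document}
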